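# The Fourier Growth of Subcube Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that if $f:\{-1,1\}^n\to[-1,1]$ is constant on each part of a partition of the cube into $s$ subcubes, then the absolute values of its degree-$k$ Fourier coefficients sum to at most $C^k(\log s)^{k/2}(\log n)^{(k-1)/2}$. Both exponents are optimal. The case $k=1$ is an inequality of O'Donnell and Servedio. For larger $k$ such bounds were known for decision trees, by arguments that follow the order of the queries. A partition has no such order, and our proof does not use one.

We also show that the result cannot be obtained by approximating partitions with small trees, even for monotone functions. There are monotone functions of partition size at most $s$ that agree with every decision tree of size $s^{(\log s)^{o(1)}}$ on only a $1/2+o(1)$ fraction of inputs. We extend the first result to fractional partitions and the second to $p$-biased measures.

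## 1 Introduction

### 1.1 Trees and partitions.

The leaves of a decision tree cut the Boolean cube into subcubes, but not every partition into subcubes comes from a tree. O'Donnell and Servedio [12] proved that a Boolean function with a partition into $s$ monochromatic subcubes satisfies
$$\sum_i|\hat f(\{i\})|\le\sqrt{\log s}.$$
From this they deduced that monotone functions can be learned to constant accuracy, from uniform examples, in time polynomial in $n$ and their partition size.

Their bound for partitions is exactly their bound for trees. Why does the extra generality cost nothing? Two explanations suggest themselves. The first Fourier level may be special, since the proof needs only a pairwise orthogonality relation. Or the generality may be an illusion: under the uniform distribution, a small partition of a monotone function might always be close to a small tree. We show that neither explanation is correct.

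### 1.2 Background: Fourier growth, and known separations.

Let $L_k(f)=\sum_{|S|=k}|\hat f(S)|$. Bounds on these sums yield pseudorandom generators [3] and separations between quantum and classical computation [2, 15, 16]. For decision trees of depth $d$, Tal [16] proved $L_k\le C^kd^{k/2}(\log n)^{(k-1)/2}$. Sherstov, Storozhenko and Wu [15] replaced $d^{k/2}$ by $\binom dk^{1/2}$, and Girish, Tal and Wu [5] treated parity decision trees. All three proofs use the order in which the tree reads its input.

For partitions, the triangle inequality gives $L_k\le O(\log s)^k$. The standard simulation by a tree of depth $O(\log^2s)$ gives no better power. The inequality of Schramm and Steif [14] does not need an order of queries, but it bounds sums of squares.

In the worst case, partitions are stronger than trees. Savický [13] separated the two size measures with a monotone function. Kothari, Racicot-Desloges and Santha [11] separated partitions from randomized trees, and the gap in depth can be nearly quadratic [1, 6]. These results do not concern uniform inputs. For example, the four-bit function iterated in [11] has a partition of codimension $3$, but also a tree of average depth $11/4$.

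For product distributions, Harsha, Jain and Radhakrishnan [8] give a nearly quadratic simulation of fractional partitions by trees. Köhler-Schindler and Steif [10] give small nonmonotone examples in which partitions are cheaper on average. They ask whether the two average costs are equal for every monotone function [10, Question 2.1].

### 1.3 The main results.

Write $P(f)$ for the partition size of $f$. Our first result extends the square-root saving to every level.

**Theorem 1** *There is a universal constant $C$ such that for all $n,s\ge2$, all $k\ge1$, and all $f:\{-1,1\}^n\to\mathbf R$ with $P(f)\le s$,*
$$L_k(f)\le C^k\,\|f\|_2\,(\log s)^{k/2}(\log n)^{(k-1)/2}.$$

As a consequence, the nearly linear classical lower bounds for iterated Forrelation hold even for fractional partitions (Corollary 8).

Our second result shows that partitions are more powerful than trees in the very setting of [12].

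**Theorem 2** *There is a constant $c>0$ such that for infinitely many $s$ there is a balanced monotone Boolean function $f$ on $\mathrm{poly}(\log s)$ variables with $P(f)\le s$ and the following property. Every decision tree $D$ with $t$ leaves satisfies*
$$|\mathbf E[f(x)D(x)]|\le\sqrt{\frac{\log t}{(\log s)^{1+c}}}.$$

Thus no algorithm that writes out a decision tree can match the learning theorem of [12]. The proof bounds average depth, so it also answers the question of [10] negatively, with a polynomial gap.

### 1.4 The approach: multilinear polynomials on a random subcube.

View a random part of the partition as a vector $R\in\{-1,0,1\}^n$. Every multilinear polynomial $Q$ satisfies $\mathbf E[Q(R)]=Q(0)$. To bound the $q$th moment of a polynomial $G$, we apply this identity to the multilinear part of $G^q$, an analogue of a Wick power. We show that this multilinear part is large and positive wherever $G$ dominates its suitably scaled derivatives. The positivity proof uses Dobrushin's induction for polymer models [4]. Summing over all derivatives of $G$ then absorbs the remaining points.

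For Theorem 2 we start from Savický's four-bit partition. It determines three monotone functions at once, and a tree must waste some effort to learn all three. A random monotone construction, modelled on Talagrand's random DNFs [17], forces a tree to learn all three in nearly every one of many blocks. Composition then multiplies the waste.

## 2 Preliminaries

### 2.1 Boolean functions and polynomials.

Logarithms are to base two, and inputs are uniform unless stated otherwise. We identify $f:\{-1,1\}^n\to\mathbf R$ with the multilinear polynomial $\sum_S\hat f(S)z_S$, where $z_S=\prod_{i\in S}z_i$. For $z\in[-1,1]^n$, the value $f(z)$ is the expectation of $f$ under the product measure with mean $z$. We write $\partial_T$ for the mixed partial derivative in the variables of $T$.

### 2.2 Subcube partitions.

Following [12], we represent a subcube by the vector in $\{-1,0,1\}^n$ that records its fixed coordinates. Its codimension is the number $|z|$ of nonzero entries of this vector $z$. The *partition size* $P(f)$ is the least number of parts in a partition of the cube into subcubes on which $f$ is constant.

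Fix a partition with at most $s$ parts, where $s\ge2$. Let $R$ be the part containing a uniform point. Since $\mathbf E|R|$ is the entropy of $R$, we have $\mathbf E|R|\le\log s$.

**Lemma 1** *Every multilinear $Q$ satisfies $\mathbf E[Q(R)]=Q(0)$. If $f$ is constant on the parts, then $\hat f(S)=\mathbf E[f(R)R_S]$.*

**Proof:** The number $Q(R)$ is the average of $Q$ over $R$. Now average over $R$. ■

**Lemma 2** *We have $\mathbf E[2^{|R|/2}]\le\sqrt s$, and $\big\|\binom{|R|}t\big\|_4\le2(12\log s)^t$ for all $t\geq 0$.*

**Proof:** The first quantity is the sum of the square roots of at most $s$ probabilities, so Cauchy–Schwarz bounds it. Jensen's inequality then gives $\mathbf E[2^{|R|/(2\log s)}]\le\sqrt2$. For the second claim take $\lambda=12\log s$ in
$$\binom mt\le\frac{m^t}{t!}\le\lambda^te^{m/\lambda}.\tag{1}$$
■

## 3 The Fourier growth of partitions

### 3.1 Multilinear powers.

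For a multilinear $G$, let $G^{[q]}$ be obtained by expanding $G^q$ and deleting every monomial that contains a repeated variable.

**Lemma 3** *Let $q\ge2$ be even, let $d\ge4q$, and put $\theta=30\sqrt{qd}$. Let $z\in\{-1,0,1\}^n$ have $|z|\le d$, and set $M=\max_T\theta^{|T|}|\partial_TG(z)|$. Then:*

*(a) $|G^{[q]}(z)|\le(2M)^q$;*

*(b) if $|G(z)|=M$, then $G^{[q]}(z)\ge(M/2)^q$.*

**Proof:** Take $q$ copies $y_1,\dots,y_q$ of the variables and put $\Phi=\prod_lG(y_l)$. Define the operators
$$e_{l,i}=z_i\frac{\partial}{\partial y_{l,i}},\qquad\sigma_i=\sum_le_{l,i}.$$
On multilinear polynomials the $e_{l,i}$ commute and square to zero. By definition, $G^{[q]}(z)$ is the value of $\prod_i(1+\sigma_i)\Phi$ at $0$. By Taylor's formula, this is the value of $\prod_i(1+\sigma_i)e^{-\sigma_i}\Phi$ at $(z,\dots,z)$. Since $\sigma_i^j=j!\sum_{|J|=j}\prod_{l\in J}e_{l,i}$, we have
$$(1+\sigma_i)e^{-\sigma_i}=\exp\Big(\sum_{j\ge2}\frac{(-1)^{j-1}\sigma_i^j}{j}\Big)=\prod_{\substack{J\subseteq[q]\\|J|\ge2}}\Big(1+c_{|J|}\prod_{l\in J}e_{l,i}\Big),$$
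where $c_j=(-1)^{j-1}(j-1)!$.

Call a pair $(i,J)$ with $z_i\ne0$ and $|J|\ge2$ a *link*. Expanding the product writes $G^{[q]}(z)$ as a sum, over all sets $H$ of links, of the weights
$$\mathrm{wt}(H)=\prod_{(i,J)\in H}c_{|J|}z_i^{|J|}\cdot\prod_{l=1}^q(\partial_{H,l}G)(z).$$
Here $\partial_{H,l}$ differentiates in coordinate $i$ once for each $(i,J)\in H$ with $l\in J$. The definition of $M$ gives
$$|\mathrm{wt}(H)|\le M^q\prod_{(i,J)\in H}(|J|-1)!\,\theta^{-|J|}.\tag{2}$$
We will twice use the bound $\sum_{j\ge2}x^j/j\le x^2$, valid for $0\le x\le1/2$. Summing (2) over $H$ proves (a), because
$$|G^{[q]}(z)|\le M^q\exp\Big(d\sum_{j\ge2}\frac{(q/\theta)^j}j\Big)\le M^qe^{q/900}.$$

For (b), the case $M=0$ follows from (a). Otherwise, since $q$ is even, we may scale so that $G(z)=M=1$. Regard $H$ as a hypergraph on $[q]$. Its weight is now the product of the weights of its connected components, and isolated vertices contribute $1$.

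For $\Gamma\subseteq[q]$ of size $m\ge2$, let $W(\Gamma)$ be the total weight of the connected $H$ with vertex set $\Gamma$. Each such $H$ has $\sum(|J|-1)\ge m-1$ and $\sum|J|\ge m$. Multiplying the factor of each link in (2) by $(q/m)^{|J|-1}30^{|J|}$ therefore enlarges the product by at least $(q/m)^{m-1}30^m$. Summing the enlarged products over all sets of links within $\Gamma$ gives
$$|W(\Gamma)|\le\Big(\frac mq\Big)^{m-1}30^{-m}\exp\Big(\frac{dm}q\sum_{j\ge2}\frac{(30q/\theta)^j}j\Big)\le\Big(\frac mq\Big)^{m-1}\Big(\frac e{30}\Big)^m,$$
since $30q/\theta=\sqrt{q/d}\le1/2$. At most $q^{m-1}/(m-1)!$ sets of size $m$ contain a given $l$, and $m^{m-1}/(m-1)!\le e^m$. Hence
$$\sum_{\Gamma\ni l}2^{|\Gamma|-1}|W(\Gamma)|\le\frac12\sum_{m\ge2}\Big(\frac{2e^2}{30}\Big)^m\le\frac12.\tag{3}$$

For $A\subseteq[q]$, let $Z(A)$ be the total weight of those $H$ whose links lie within $A$. Then $Z(\emptyset)=1$, and splitting off the component of $l\in A$ gives
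$$Z(A)=Z(A\setminus\{l\})+\sum_{l\in\Gamma\subseteq A}W(\Gamma)Z(A\setminus\Gamma).$$
We claim that $Z(A)\ge Z(A\setminus\{l\})/2>0$. By induction on $|A|$ we have $0<Z(A\setminus\Gamma)\le2^{|\Gamma|-1}Z(A\setminus\{l\})$, so the claim follows from (3). Thus $G^{[q]}(z)=Z([q])\ge2^{-q}$. ■

### 3.2 A moment inequality.

**Theorem 3** *Let $n\ge2$, $1\le k\le n$, and $G=\sum_{|S|=k}a_Sz_S$ with all $|a_S|\le1$. Let $q$ be an even integer with $\log n\le q\le6\log s$. Put $d=24\log s$ and $\omega=720\sqrt{qd}$. Then*
$$\Big\|\max_T\omega^{|T|}|\partial_TG(R)|\Big\|_q\le6(2\omega)^k.$$

**Proof:** Note that $d\ge4q$ and $\omega=24\theta$. Define
$$b_T(z)=\omega^{|T|}|\partial_TG(z)|,\qquad\Sigma(z)=\sum_Tb_T(z)^q,\qquad Q=\sum_T\omega^{q|T|}(\partial_TG)^{[q]}.$$
The polynomial $Q$ is multilinear, and $Q(0)=\omega^{qk}\sum_Sa_S^q\le n^k\omega^{qk}$.

Suppose first that $|z|\le d$. Apply Lemma 3 to $\omega^{|T|}\partial_TG$. The relevant maximum is $M=\max_{V\supseteq T}24^{-|V\setminus T|}b_V$. Use part (b) if it is attained at $V=T$, and part (a) otherwise. In both cases
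$$\omega^{q|T|}(\partial_TG)^{[q]}(z)\ge2^{-q}b_T^q-3^q\sum_{V\supsetneq T}24^{-q|V\setminus T|}b_V^q.$$
Sum this over $T$. Since $k\le n\le2^q$, the total coefficient with which $b_V^q$ is subtracted is at most
$$3^q\big((1+24^{-q})^k-1\big)\le2k\,8^{-q}\le2^{-q-1}.$$
Therefore $\Sigma(z)\le2^{q+1}Q(z)$.

Now suppose that $|z|>d$. Both $|\partial_TG(z)|^q$ and $|(\partial_TG)^{[q]}(z)|$ are at most $\binom{|z|}{k-|T|}^q$. There are at most $2n^k$ sets $T$ with $|T|\le k$. Taking $\lambda=4q\le\omega$ in (1) gives
$$\max\{\Sigma(z),|Q(z)|\}\le2n^k\omega^{qk}e^{|z|/4}.$$
Lemma 2 gives $\mathbf E[e^{|R|/4}\mathbf 1_{|R|>d}]\le\sqrt s\,(e^{1/4}/\sqrt2)^d\le1$.

Combining the two cases with Lemma 1, we obtain
$$\mathbf E[\Sigma(R)]\le2^{q+1}Q(0)+(2^{q+1}+1)\,2n^k\omega^{qk}\le2^{q+3}n^k\omega^{qk}.$$
Take $q$th roots and use $n^{1/q}\le2$. ■

### 3.3 Proof of Theorem 1.

We may assume $k\le n$. Let $a_S$ be the sign of $\hat f(S)$ and put $G=\sum_{|S|=k}a_Sz_S$. By Lemma 1,
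$$L_k(f)=\mathbf E[f(R)G(R)]\le\|f\|_2\,\|G(R)\|_2.$$

Let $D_t=\max_{|T|=t}|\partial_TG(R)|$. We claim that, for a universal constant $C_1$,
$$\|D_t\|_4\le C_1^k(\log s\log n)^{(k-t)/2}.$$
If $s\ge n$, this follows from Theorem 3 with $q=2\lceil\log n\rceil+2$. If $s<n$, it follows from Lemma 2, because $D_t\le\binom{|R|}{k-t}$.

Inclusion–exclusion gives $G^{[2]}=\sum_T(-1)^{|T|}z_T^2(\partial_TG)^2$, and Lemma 1 gives $\mathbf E[G^{[2]}(R)]=0$. Therefore
$$\mathbf E[G(R)^2]\le\sum_{t=1}^k\mathbf E\Big[\binom{|R|}tD_t^2\Big]\le\sum_{t=1}^k2(12\log s)^tC_1^{2k}(\log s\log n)^{k-t}.$$
The right side is at most $C^{2k}(\log s)^k(\log n)^{k-1}$. ■

**Remarks:**

1. For fixed $k$, neither exponent can be lowered. The product of $k$ majorities on disjoint sets of $a$ bits has $\log P(f)\le n=ka$ and $L_k=\Omega(a^{k/2})$. For the other exponent, let $a$ address bits select one of $2^a$ disjoint majorities on $a$ bits. Then $\log P(f)$ and $\log n$ are $O(a)$, while $L_k\ge\binom a{k-1}\Omega(\sqrt a)=\Omega(a^{k-1/2})$.

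2. The argument gives a new proof of Tal's bound for trees. It does not recover the further factor of about $k^{-k/2}$ saved in [15].

## 4 Monotone partitions that are far from trees

### 4.1 Walks and composition.

A tree for a composed function may acquire partial information about the inner functions. We record this information as a martingale. Related models appear in [7, 10].

A *walk* in $[-1,1]^K$ is a martingale $M_0=0,M_1,\dots$ of bounded length on a finite probability space, with the following restriction. Step $t$ changes at most one coordinate $i_t$, and $i_t$ is determined before that step. We write $M_*$ for the final point and define
$$\mathrm{cost}(M)=\mathbf E\|M_*\|_2^2=\mathbf E\sum_t\|M_t-M_{t-1}\|_2^2.$$
A stopping rule that is never triggered stops at the end of the walk.

If $G$ is multilinear, then $G(M_t)$ is a martingale. So for every stopping time $\tau$,
$$\mathbf E\big[(G(M_\tau)-G(0))^2\big]=\mathbf E\sum_{t\le\tau}\partial_{i_t}G(M_{t-1})^2\,\|M_t-M_{t-1}\|_2^2.\tag{4}$$

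**Theorem 4** *For some $N$ there is an odd monotone function $F:\{-1,1\}^{4N}\to\{-1,1\}$ with two properties. It is constant on the parts of a partition into subcubes of codimension exactly $3N$. Also, every walk satisfies*
$$\mathrm{cost}(M)\ge\big(3+\tfrac1{4000}\big)N\cdot\mathbf E[F(M_*)^2].$$

**Proof of Theorem 2, assuming Theorem 4:** Put $\Lambda=(3+\frac1{4000})N$. Let $f_0$ be a single variable, and let $f_{h+1}$ be $F$ applied to $4N$ copies of $f_h$ on disjoint variables. Each $f_h$ is odd and monotone. Composing the partitions gives a partition for $f_h$ of codimension exactly $(3N)^h$, and hence of size $s=2^{(3N)^h}$.

We claim that the random leaf $R$ of any decision tree satisfies
$$\mathbf E|R|\ge\Lambda^h\,\mathbf E[f_h(R)^2].\tag{5}$$
This is clear for $h=0$. Given a tree on the variables of $f_{h+1}$, let $M_{t,i}$ be the conditional expectation of the $i$th copy of $f_h$ after $t$ queries. Then $M$ is a walk, and $f_{h+1}(R)=F(M_*)$.

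Fixing all variables outside copy $i$ leaves a decision tree on that copy. By induction, the expected number of queries to copy $i$ is therefore at least $\Lambda^h\mathbf E[M_{*,i}^2]$. Summing over $i$ and applying Theorem 4 proves (5).

If $D$ has $t$ leaves, it follows that
$$\mathbf E[f_hD]^2\le\mathbf E[f_h(R)^2]\le\Lambda^{-h}\log t.$$
Finally, $\Lambda^h=(\log s)^{1+c}$ for a constant $c>0$. ■

The rest of this section proves Theorem 4.

### 4.2 A block of four bits.

A *block* consists of four variables $(a,b,c,y)$. Savický's partition [13] of the block has eight parts, each of codimension $3$:
$$(1,1,1,0),\ \ (-1,-1,-1,0),\ \ (1,-1,0,\pm1),\ \ (0,1,-1,\pm1),\ \ (-1,0,1,\pm1).$$
Define three $\{0,1\}$-valued *tests*. Let $u_1$ indicate that $a,b,c$ all equal $1$. Let $u_3$ indicate that at least one of them equals $1$. Put $u_2=u_1+(u_3-u_1)(1+y)/2$.

The tests are monotone and constant on the parts. Their means are $1/8$, $1/2$ and $7/8$, and $u_\rho(-z)=1-u_{4-\rho}(z)$.

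Given $\zeta>0$, a test *settles* the first time that $u_\rho(M_t)$ leaves $(\zeta,1-\zeta)$. A block is *finished* once all three of its tests have settled.

**Lemma 4** *There is a constant $\zeta\in(0,1/16]$ with the following property. For every walk $M$ on a block, each test settles with probability at most $64\,\mathrm{cost}(M)$, and*
$$\Pr[\text{the block is finished}]\le\mathrm{cost}(M)\big/\big(3+\tfrac1{2000}\big).$$

**Proof:** A test must move by at least $1/16$ to settle, and its partial derivatives have absolute value at most $1/2$. The first claim follows from (4) and Markov's inequality.

For the second claim, consider the multilinear polynomial
$$\ell=a+b+c-3abc.$$
At every $m=(a,b,c,y)\in[-1,1]^4$ we have $|\ell|\le2(|a|+|b|+|c|)$, and so $\ell^2/16\le\|m\|_2^2$. If all three values $u_\rho(m)$ lie in $\{0,1\}$, we have the stronger bound
$$\ell^2/16+3\le\|m\|_2^2.$$
Indeed, there are two cases. In the first, $a=b=c=\pm1$ and $\ell=0$. In the second, $y=\pm1$ and $(a,b,c)$ is a permutation of $(1,-1,x)$ for some $x$. Then $\ell=4x$ and $\|m\|_2^2=3+x^2$.

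Put $\eta=10^{-4}$. By compactness there is a $\xi>0$ such that $\ell^2/16+3-\eta\le\|m\|_2^2$ whenever $u_\rho(m)(1-u_\rho(m))\le\xi$ for all $\rho$. Let $E$ be the event that $M_*$ satisfies these three conditions. Then
$$\mathrm{cost}(M)\ge\mathbf E[\ell(M_*)^2]/16+(3-\eta)\Pr[E].$$

Let $\tau$ be the first time that one of $|a|,|b|,|c|$ is at least $1/2$. This happens on $E$, since there $\|M_*\|_2^2\ge3-\eta$. Before time $\tau$, the derivatives of $\ell$ in $a,b,c$ are all at least $1/4$. So (4) gives
$$\mathbf E[\ell(M_*)^2]\ge\tfrac1{16}\mathbf E[a_\tau^2+b_\tau^2+c_\tau^2]\ge\Pr[E]/64.$$
Hence $\Pr[E]\le\mathrm{cost}(M)/(3+\frac1{1024}-\eta)$.

Along the walk, each $u_\rho(1-u_\rho)$ is a nonnegative supermartingale. Given that the test has settled, this quantity ends above $\xi$ with probability at most $\zeta/\xi$. So the probability that the block is finished but $E$ fails is at most $192(\zeta/\xi)\,\mathrm{cost}(M)$. A small enough $\zeta$ completes the proof. ■

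### 4.3 Forcing nearly every block to be finished.

Fix $\zeta$ from Lemma 4 and let $\epsilon=10^{-5}$. For a large integer $w$, take $w$ *groups*, each consisting of $b=w^{10}$ blocks. Put $N=wb$ and $r=\lceil\sqrt w\rceil$. Asymptotic notation now refers to $w\to\infty$.

There are $3N$ tests in all. Write $\pi_u$ for the mean of the test $u$. A *term* $T$ consists of one test from each group, and $T(z)$ is the product of these tests. We write $T\sim j$ if $T$ has a test in block $j$, and $T-j$ for $T$ with that test removed.

Let $v$ assign a number $v_u\in[0,1]$ to each test. For a set $X$ of tests and a group $g$, put
$$v(X)=\prod_{u\in X}v_u,\qquad A_g(v)=\frac1{3b}\sum_{u\text{ in }g}\frac{v_u}{\pi_u}.$$
Call $v$ *tame* if $A_g(v)\le1+1/w$ for every $g$.

**Lemma 5** *For large $w$ there is a family $\mathcal T$ of terms with the following properties. Let $v$ be tame, let $U$ be a set of at least $\epsilon N$ tests with $\zeta<v_u<1-\zeta$ on $U$, and let $j$ be a block. Then*
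$$\sum_{\substack{T\in\mathcal T,\ T\sim j\\|T\cap U|>r}}v(T-j)\le\frac{w^3}N,\qquad\sum_{\substack{T\in\mathcal T,\ T\sim j\\|T\cap U|=r}}v(T-j)\le\frac1{N^4}.\tag{6}$$
*Moreover, at most an $N^{-4}$ fraction of inputs $z$ satisfy $T(z)=T(-z)$ for all $T\in\mathcal T$.*

The proof, by a random choice of $\mathcal T$, is in Appendix A.

Order $\mathcal T$ arbitrarily. Let $F_0(z)$ be the first nonzero value of $T(z)-T(-z)$, or $0$ if there is none. Let $F=F_0$ where $F_0\ne0$. Elsewhere let $F$ be the value of $2u_2-1$ on the first block.

The function $F$ is the first nonzero member of a list $\phi_1,\phi_2,\dots$ of odd monotone $\{-1,0,1\}$-valued functions. Thus $F=\mathrm{sgn}(\sum_i3^{-i}\phi_i)$ is odd and monotone. It depends only on the tests, so it is constant on the parts of the product partition, which have codimension $3N$.

**Lemma 6** *Every walk satisfies*
$$\mathbf E[F_0(M_*)^2]\le\frac{1+o(1)}{(3+\frac1{2000})(1-\epsilon)N}\,\mathrm{cost}(M).$$

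**Proof:** Let $v_t$ assign the value $u(M_t)$ to each test $u$, and let $U_t$ be the set of tests that have not settled by time $t$. Call time $t$ *regular* if $v_t$ is tame and fewer than $(1-\epsilon)N$ blocks are finished. At regular times, (6) applies to $v_t$ and $U_t$.

A step affects only one block. So for each term, $|T\cap U_t|$ starts at $w$ and falls by at most one per step. We *flag* $T\in\mathcal T$ when this number first equals $r$, provided that the time is regular. Let $B_j(t)$ be the sum of $v_t(T-j)$ over the terms $T\sim j$ flagged by time $t$.

Stop the walk as soon as one of the following events occurs.

1. *At least $(1-\epsilon)N$ blocks are finished.* The costs of the blocks add up to $\mathrm{cost}(M)$. By Lemma 4 and Markov's inequality, this event has probability at most $\mathrm{cost}(M)/((3+\frac1{2000})(1-\epsilon)N)$.

2. *The vector $v_t$ is not tame.* Each $A_g(v_t)$ starts at $1$. It is a multilinear function of the coordinates in group $g$, with partial derivatives of absolute value at most $4/b$. By (4) and a union bound over the groups, this event has probability at most $(16w^2/b^2)\,\mathrm{cost}(M)$.

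3. *Some $B_j(t)$ exceeds $1/N$.* Each $v_t(T-j)$ is multilinear in $M_t$ and hence a martingale. So $B_j$ is a nonnegative submartingale, whose expected final value is the expected total amount added by flagging. Flagging occurs only when a test settles, and by (6) it adds at most $N^{-4}$ at a time. The expected number of tests that settle is at most $192\,\mathrm{cost}(M)$. By Doob's inequality and a union bound over $j$, this event has probability at most $192N^{-2}\,\mathrm{cost}(M)$.

Also stop if event 2 or 3 occurs for the walk $-M$. Event 1 is the same for $M$ and $-M$. Let $\sigma$ be the resulting stopping time. Events 2 and 3, for both walks together, have probability $o(1/N)\,\mathrm{cost}(M)$.

Flipping a coordinate $i$ of block $j$ can change $F_0(z)$ only if, for some $T\sim j$, all the tests in $T-j$ hold at $z$ or all hold at $-z$. Average this statement over the product measure with mean $M_t$. Writing $v_t'$ for the test values at $-M_t$, we obtain
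$$|\partial_iF_0(M_t)|\le\sum_{T\in\mathcal T,\ T\sim j}\big(v_t(T-j)+v'_t(T-j)\big).$$
For $t<\sigma$, every term is either flagged or has more than $r$ unsettled tests. So the right side is at most $2(w^3+1)/N$. Since $F_0(0)=0$ and $N=w^{11}$, identity (4) gives
$$\mathbf E[F_0(M_\sigma)^2]\le o(1/N)\,\mathrm{cost}(M).$$
Finally, $F_0(M_*)^2$ is always at most $1$, and it equals $F_0(M_\sigma)^2$ unless one of the stopping events occurs. ■

### 4.4 Proof of Theorem 4.

It remains to account for the inputs on which $F_0$ vanishes.

**Lemma 7** *If $G:\{-1,1\}^K\to\mathbf R$ has mean zero, then every walk satisfies $\mathbf E[G(M_*)^2]\le9K^2\|G\|_2^2\,\mathrm{cost}(M)$.*

**Proof:** Let $\tau$ be the time at which the walk first leaves $[-1/K,1/K]^K$. It leaves with probability at most $K^2\,\mathrm{cost}(M)$.

Before time $\tau$, the product measure with mean $M_t$ has density at most $e$. Hence $\partial_iG(M_t)^2\le e\|G\|_2^2$. By (4), the paths that never leave contribute at most $e\|G\|_2^2\,\mathrm{cost}(M)$.

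Let $\widetilde G$ be the multilinear polynomial that agrees with $G^2$ on the cube. Then $G(m)^2\le\widetilde G(m)$ throughout $[-1,1]^K$, and $\widetilde G(M_t)$ is a martingale. At time $\tau$ the density is at most $2e$. So, given that the walk leaves, the expectation of $G(M_*)^2$ is at most $2e\|G\|_2^2$. Adding the two contributions proves the lemma. ■

The function $F-F_0$ is odd, and $\|F-F_0\|_2^2\le N^{-4}$. Lemma 7 therefore gives
$$\mathbf E[(F-F_0)(M_*)^2]\le144N^{-2}\,\mathrm{cost}(M).$$
By Minkowski's inequality, the bound of Lemma 6 holds for $F$ as well. Since $(3+\frac1{2000})(1-\epsilon)>3+\frac1{4000}$, any sufficiently large constant $w$ proves Theorem 4. ■

## 5 Generalizations: fractional partitions and biased measures

### 5.1 Fractional partitions.

A *fractional partition* is a list of subcubes $C$ with weights $w_C\ge0$, such that the cubes containing any given point have total weight $1$. Its *size* is $\sum_Cw_C$. Labels $\phi_C\in\{-1,1\}$ define the function $f=\sum_Cw_C\phi_C\mathbf 1_C$.

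The fractional partition *solves* a promise problem if, at every promised input, the correctly labelled cubes containing it have weight at least $2/3$. These objects are the feasible solutions for the query partition bound of Jain and Klauck [9], whose objective $\sum_Cw_C2^{|C|}$ is at least the size.

Choose $R=C$ with probability $w_C2^{-|C|}$. Then $\mathbf E[Q(R)]=Q(0)$ for multilinear $Q$, and $\hat f(S)=\mathbf E[\phi_RR_S]$. If the size is at most $s$, Cauchy–Schwarz gives $\mathbf E[2^{|R|/2}]\le\sqrt s$. Section 3 used nothing else. So Theorem 1 holds for $f$, with $1$ in place of $\|f\|_2$.

For fixed $t\ge2$, the $t$-Forrelation promise problem on $n$ bits can be solved with $O_t(1)$ quantum queries. We use the following results of Bansal and Sinha [2, Section 3]. A uniform input is a no-instance with probability $1-o(1)$. There is a distribution $\mathcal F$ that produces a yes-instance with probability $\Omega_t(1)$, and under which every bounded $f$ satisfies
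$$|\mathbf E_{\mathcal F}[f]-\mathbf E[f]|\le O_t(1)\sum_{k=t}^{t(t-1)}n^{-\frac k2(1-\frac1t)}\max_\rho L_k(f_\rho).\tag{7}$$
Here $\rho$ ranges over all restrictions.

**Corollary 8** *A fractional partition of size $s$ that solves $t$-Forrelation has $\log s=\Omega_t(n^{1-1/t}/\log n)$.*

**Proof:** Intersect the cubes of $O_t(1)$ copies of the partition, multiplying the weights and taking the majority label. The result has size $s^{O_t(1)}$, and its error is small enough to make the left side of (7) $\Omega_t(1)$. Restrictions do not increase size, so Theorem 1 bounds every $L_k(f_\rho)$ by $O_t(\log s\log n)^{k/2}$. ■

### 5.2 Biased measures.

**Corollary 9** *Fix $p\in(0,1)$ and $\delta>0$. For infinitely many $s'$ there is a monotone $f'$ with $P(f')\le s'$ and the following property. Every decision tree that agrees with $f'$ with probability at least $1/2+\delta$ under the $p$-biased measure has at least $2^{(\log s')^{1+c/2}}$ leaves.*

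**Proof:** Take $f_h$ and $s$ from Section 4.1, and let $n=(4N)^h$. Choose $m=O_p(\log n)$ so that every point of $\{-1,1\}^m$ has $p$-biased measure at most $n^{-3}$. Adding points one at a time from the top of the cube gives a monotone $g$ with $|\Pr_p[g=1]-1/2|\le n^{-3}$.

Let $f'$ be $f_h$ applied to $n$ disjoint copies of $g$. We may take $\log s'=m\log s$.

A tree $D$ for $f'$ yields a randomized tree for $f_h$. When $D$ first reads from a copy of $g$, query the corresponding bit and sample that copy's variables conditionally on its value. On uniform inputs, the simulated input is within total variation distance $n^{-2}$ of the $p$-biased measure.

If $D$ has $t$ leaves, its $p$-biased average depth is at most $(\log t)/H(p)$, where $H$ is the binary entropy [12]. So the randomized tree has average depth at most $(\log t)/H(p)+1$. Its correlation with $f_h$ is at least $2\delta-2n^{-2}$. By (5), $\log t=\Omega_{p,\delta}((\log s)^{1+c})$. This suffices, since $m=O_p(\log\log s)$. ■

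## 6 Conclusion

The square-root bound of O'Donnell and Servedio extends to every Fourier level of a subcube partition. This holds although a small partition of a monotone function can be nearly uncorrelated with every small tree.

Two quantitative questions remain. We do not know whether Theorem 1 holds with the dependence on $k$ proved for trees in [15]. Also, the constant $c$ in Theorem 2 is very small, while the known simulations rule out only $c>1$.

## References

[1] A. Ambainis, M. Kokainis, and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. In *CCC*, 2016.

[2] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In *STOC*, 2021.

[3] E. Chattopadhyay, P. Hatami, K. Hosseini, and S. Lovett. Pseudorandom generators from polarizing random walks. *Theory of Computing*, 15, 2019.

[4] R. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. In *Topics in Statistical and Theoretical Physics*, AMS, 1996.

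[5] U. Girish, A. Tal, and K. Wu. Fourier growth of parity decision trees. In *CCC*, 2021.

[6] M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. In *FOCS*, 2015.

[7] R. Gross. Noise sensitivity from fractional query algorithms and the axis-aligned Laplacian. Preprint, 2022.

[8] P. Harsha, R. Jain, and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. In *ICALP*, 2016.

[9] R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. In *CCC*, 2010.

[10] L. Köhler-Schindler and J. Steif. A study of distributional complexity measures for Boolean functions. arXiv:2408.12995, 2024.

[11] R. Kothari, D. Racicot-Desloges, and M. Santha. Separating decision tree complexity from subcube partition complexity. In *APPROX/RANDOM*, 2015.

[12] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3):827–844, 2007.

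[13] P. Savický. On determinism versus unambiguous nondeterminism for decision trees. ECCC report TR02-009, 2002.

[14] O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 171(2), 2010.

[15] A. Sherstov, A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. In *STOC*, 2021.

[16] A. Tal. Towards optimal separations between quantum and randomized query complexities. In *FOCS*, 2020.

[17] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2), 1996.

## A Proof of Lemma 5

Call a quantity *negligible* if it decays faster than every power of $1/w$. Include each term $T$ in $\mathcal T$ independently with probability
$$\frac w{(3b)^w\,\pi(T)}\le w\Big(\frac8{3b}\Big)^w<1.$$

**The two sums.** Round each entry of $v$ up to a multiple of $1/w$. This can only increase the sums in (6). After rounding, $A_g(v)\le1+9/w$ for every $g$, and $\zeta<v_u\le1-\zeta/2$ on $U$.There are $2^{O(N\log w)}$ triples $(v,U,j)$ with $v$ rounded. Fix one. Each sum in (6) is then a sum of independent random variables with values in $[0,\beta]$, where $\beta=(1-\zeta/2)^{r-1}$ is negligible.

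In the following products, $g$ ranges over the groups that do not contain $j$. The expectation of the first sum is at most
$$w\cdot\frac8b\cdot\prod_gA_g(v)=O(w^2/N).$$

For the second sum, use the inequality $\mathbf 1_{|T\cap U|=r}\le2^{r-|(T-j)\cap U|}$. Halving $v$ on $U$ lowers $A_g$ by at least $\zeta|U\cap g|/(6b)$. The expectation is therefore at most
$$2^r\cdot\frac{8w}b\cdot\exp\Big(9-\frac{\zeta(\epsilon N-3b)}{6b}\Big)=2^re^{-\Omega(w)},$$
which is negligible.

So for large $w$, each expectation is at most half of the corresponding bound $x$ in (6). By the Chernoff bound, the sum exceeds $x$ with probability at most $e^{-x/(6\beta)}$. Since $x\ge N^{-4}$ and $\beta$ is negligible, a union bound over all triples shows that (6) holds with probability $1-o(1)$.

**The exceptional inputs.** Fix $z$ and let $v_u=u(z)$. Consider the terms that hold at $z$ and whose test in the first group is of type $u_2$. Each of them fails at $-z$. The sum of their inclusion probabilities is
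$$w\cdot\frac2{3b}\,\big|\{\text{blocks of group }1\text{ with }u_2=1\}\big|\cdot\prod_{g\ge2}A_g(v).$$
Since $b=w^{10}$, Hoeffding's inequality shows that for all but a negligible fraction of $z$ this is at least
$$w\cdot\tfrac14\cdot(1-1/w)^{w-1}\ge w/11.$$
For such $z$, the probability that none of these terms is included is at most $e^{-w/11}$. The expected fraction of exceptional inputs is thus negligible. By Markov's inequality, that fraction is at most $N^{-4}$ with probability $1-o(1)$. ■
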